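\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\MGVI}{\mathrm{MGVI}(\theta,F)}
\newcommand{\PGA}{\mathrm{PGA}_{b_2}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Sharp Step Size for Full Over-Relaxation in Separable Cocoercive Generalized Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Full Over-Relaxation for Separable MGVI}
\institute{}
\maketitle

\begin{abstract}
We study the relaxed proximal gradient iteration, with constant step size $\beta$ and constant relaxation factor $\gamma$, for a solvable monotone generalized variational inequality with convex term $\theta$ and $\frac1L$-cocoercive operator $F$. The full range $\gamma\in(0,2)$ is known to be admissible when $F$ is symmetric affine and $\beta L\le1$, whereas the classical theory for nonlinear $F$ stops at $\gamma<2-\beta L/2$. We prove that if $\theta$ is a sum of functions of one variable, then the iteration converges for every $\gamma\in(0,2)$ whenever $\beta L\le1/\sqrt2$, with a dimension-free $O(1/\sqrt k)$ bound on the residual of the last iterate. For the full range of $\gamma$ the constant $1/\sqrt2$ is optimal, already for the $l_1$-norm and for complementarity problems. If $F$ is restricted to gradients, the optimal constant is still less than $1$. Finally, blocks of two variables destroy the result: for the group lasso penalty with groups of size two, no step size is safe on the full range, even for gradients.
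\end{abstract}

\section{Introduction}
\label{sec:1}
Given a closed proper convex function $\theta:\R^n\to(-\infty,\infty]$ and a monotone mapping $F:\R^n\to\R^n$, the monotone generalized variational inequality $\MGVI$ asks for a point $x^*$ with
\[
\theta(x)-\theta(x^*)+\ip{x-x^*}{F(x^*)}\ge0,\quad\forall x\in\R^n.
\]
Our convergence results are obtained under the following hypotheses.
\begin{assumption}
\label{assum:1}\rm
\begin{enumerate}
\item[(a)] $F$ is $\frac1L$-cocoercive: $\ip{F(x)-F(y)}{x-y}\ge\frac1L\|F(x)-F(y)\|^2$ for all $x,y$.
\item[(b)] The solution set $\Omega^*$ is nonempty.
\item[(c)] $\theta$ is separable: $\theta(x)=\sum_{i=1}^n\theta_i(x_i)$ with each $\theta_i$ closed proper convex on $\R$.
\end{enumerate}
\end{assumption}
Condition (a) holds for the gradient of any convex function, provided that this gradient is $L$-Lipschitz \cite{BC}. Condition (c) holds for the $l_1$-norm, the elastic net, and the indicator functions of orthants and boxes. Sparse logistic regression and cocoercive mixed complementarity problems are typical instances.

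Building on the projection and contraction methods of He \cite{He}, Yu You \cite{You} proposed several Predictor-Corrector algorithms for $\MGVI$. The simplest one, called $\PGA$, reads
\begin{equation}
\label{eq:iter}
\tilde x^k=\Prox_{\beta\theta}(x^k-\beta F(x^k)),\qquad x^{k+1}=x^k-\gamma(x^k-\tilde x^k).
\end{equation}
It had the lowest running time in the lasso experiment of \cite{You}. Its convergence is proved there for all $\gamma\in(0,2)$ and $\beta L<1$, but only when $F(x)=Ax+c$ with $A$ symmetric positive semi-definite, because the proof takes place in the metric $I-\beta A$. Condat, Kitahara, Contreras and Hirabayashi \cite{CKCH} obtained the same range for symmetric affine $F$, including the endpoint $\beta L=1$, and they list $\gamma=2-\epsilon$ among the settings to try in practice. These two works are the closest to ours.

For nonlinear $F$, the standard result requires
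\begin{equation}
\label{eq:classical}
\gamma<2-\beta L/2,
\end{equation}
see \cite{BC,CY,Condat}. It rests on the averagedness constant of a composition, which is known to be tight \cite{HRY}. Salzo \cite{Salzo} allows longer steps for gradients, but with $\gamma\le1$. Condition (\ref{eq:classical}) forces $\beta\to0$ as $\gamma\to2$. It is therefore natural to ask whether the full range $\gamma\in(0,2)$ is a privilege of quadratic models, or whether a fixed step size can serve the whole range for nonlinear sparse models too.

We show that the answer depends on the block structure of $\theta$.
\begin{enumerate}
\item Under Assumption \ref{assum:1}, iteration (\ref{eq:iter}) converges for every $\gamma\in(0,2)$ if $\beta L\le1/\sqrt2$, and its residual is $O(1/\sqrt k)$ (Theorem \ref{thm:main}). For gradients and $\gamma\in[1,2)$, the objective gap is $O(1/k)$ (Corollary \ref{cor:gap}).
\item If $\beta L>1/\sqrt2$ and $\gamma<2$ is close enough to $2$, then (\ref{eq:iter}) cycles on some problem that satisfies Assumption \ref{assum:1} with $\theta=\|\cdot\|_1$ (Theorem \ref{thm:sharp}). Hence $1/\sqrt2$ is the exact threshold for the full range.
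\item For $\theta=\|\cdot\|_1$ and $F$ a gradient, cycles occur with some $\beta L<1$ and $\gamma<2$ (Theorem \ref{thm:grad}). Thus the parameter region of \cite{CKCH,You} does not carry over to $l_1$-regularized smooth convex minimization.
\item If $\theta$ is a sum of Euclidean norms of blocks of size two, then for every value of $\beta L$ there are cycles with $\gamma<2$ and $F$ a gradient (Theorem \ref{thm:group}).
\end{enumerate}

By the last result, no argument that uses only inequalities valid for all convex $\theta$ can prove the first one. This excludes the three fundamental inequalities of \cite{You}, and also performance estimation \cite{DT} and integral quadratic constraints \cite{LRP} over the class of all convex functions. Our main tool is an inequality for proximity operators on the real line, which uses the order of $\R$ and which we have not seen elsewhere. It has the form of a dissipation inequality in the sense of Willems \cite{Willems}. We combine it with cocoercivity between iterates one and two steps apart, in the spirit of the multipliers of Zames and Falb \cite{ZF}. In the counterexamples we stack the cyclic shifts of a periodic sequence, a device used for the heavy-ball method in \cite{GTD}. A different benefit of separability, for gradient descent with random step sizes, appears in \cite{AP}.

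Section \ref{sec:2} fixes the notation. Section \ref{sec:3} proves the scalar inequality, and Section \ref{sec:4} derives the convergence results from it. Section \ref{sec:5} contains the three counterexamples, and Section \ref{sec:6} compares the resulting step size limits.

\section{Notations and preliminaries}
\label{sec:2}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $t_+=\max\{t,0\}$, and $\delta_{\mathcal C}$ for the indicator function of a set $\mathcal C$. For a closed proper convex $f$, the point $\Prox_f(z)$ is the minimizer of $f+\frac12\|\cdot-z\|^2$. As in \cite{You}, the residual is
\[
e(x,\beta)=x-\Prox_{\beta\theta}(x-\beta F(x)).
\]
It is continuous in $x$, and its zeros are the points of $\Omega^*$.

\begin{lemma}[\cite{BC}]
\label{lem:prox}
Let $f$ be closed proper convex. Then $y=\Prox_f(z)$ if and only if $z-y\in\partial f(y)$. Both $\Prox_f$ and $I-\Prox_f$ are firmly nonexpansive, and in particular nondecreasing when $n=1$. If $f$ is separable, then $\Prox_f$ acts coordinate by coordinate.
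\end{lemma}

\begin{lemma}[\cite{BC,CY}]
\label{lem:averaged}
Let Assumption \ref{assum:1}(a),(b) hold and $\beta L\le1$. Then $I-\beta F$ is firmly nonexpansive and $\Prox_{\beta\theta}\circ(I-\beta F)$ is $\frac23$-averaged. Consequently, for $\gamma\in(0,\frac32)$, the sequence (\ref{eq:iter}) converges to a solution, $\|e(x^k,\beta)\|$ is nonincreasing, and
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(\tfrac32-\gamma)\|e(x^k,\beta)\|^2,\quad\forall x^*\in\Omega^*.
\]
\end{lemma}

\begin{lemma}[Kirszbraun \cite{Kirszbraun}]
\label{lem:kirszbraun}
A $\rho$-Lipschitz mapping from a subset of $\R^n$ into $\R^n$ has a $\rho$-Lipschitz extension to $\R^n$.
\end{lemma}

\section{A Fundamental Inequality for Scalar Proximity Operators}
\label{sec:3}
The result of this section concerns an arbitrary real sequence. No algorithm and no operator $F$ is involved yet.

\begin{proposition}
\label{prop:scalar}
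Let $\vartheta$ be closed proper convex on $\R$, let $c\in[0,1]$, and let $\{z_k\}_{k\ge0}\subset\R$. Put $y_k=\Prox_\vartheta(z_k)$ and
\[
u_k=y_{k+1}-y_k,\qquad b_k=(1+c)u_k-(z_{k+2}-z_{k+1})-c(z_{k+1}-z_k).
\]
Then there are numbers $W_k$ with $u_k^2\le W_k\le\sqrt2\,(z_{k+1}-z_k)^2$ and
\begin{equation}
\label{eq:scalar}
W_{k+1}+2\sqrt2\,u_kb_k-2b_k^2\le W_k,\quad\forall k\ge0.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: definition of $W_k$.}
Let $\tau=1-1/\sqrt2$, so that $\frac14<\tau<0.3$. Put
\[
s_k=z_k-y_k\in\partial\vartheta(y_k),\qquad a_k=|u_k|,\qquad g_k=|z_{k+1}-z_k|.
\]
By Lemma \ref{lem:prox}, $y_k$ and $s_k$ are nondecreasing functions of $z_k$. Hence $|s_{k+1}-s_k|=g_k-a_k$. The function
\[
D_k(\eta)=\vartheta(\eta)-\vartheta(y_k)-s_k(\eta-y_k)
\]
is closed, convex and nonnegative, and it vanishes at $y_k$. Define
\begin{equation}
\label{eq:P}
P_k=\min_{\eta}\big\{2D_k(\eta)+2D_{k+1}(\eta)+a_k|y_{k+1}-\eta|\big\},
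\end{equation}
where $\eta$ ranges over the closed segment between $y_k$ and $y_{k+1}$. The choice $\eta=y_{k+1}$ gives $0\le P_k\le2a_k(g_k-a_k)$.

Call the index $k$ a \emph{turn} if $(z_{k+1}-z_k)(z_{k+2}-z_{k+1})\le0$, and a \emph{pass} otherwise. For a turn $k$, put
\[
d_k=a_k-a_{k+1},\qquad\sigma_k=(g_k-a_k)-(g_{k+1}-a_{k+1}),
\]
and call the turn \emph{deep} if $d_k\ge0$ and $\sigma_k\ge2\tau a_{k+1}$. Set
\[
W_k=\begin{cases}
a_k^2+P_k,&\text{if $k$ is a turn},\\
\min\{\sqrt2\,a_k^2,\ a_{k-1}a_k\},&\text{if $k$ is a pass and $k-1$ is a deep turn},\\
\sqrt2\,a_k^2,&\text{for any other pass}.
\end{cases}
\]
Since $a_k\le g_k$ and $a_k^2+P_k\le2a_kg_k-a_k^2\le g_k^2$, in every case
\begin{equation}
\label{eq:Wbounds}
a_k^2\le W_k\le\min\{\sqrt2\,g_k^2,\ 2a_kg_k\}.
\end{equation}

Now fix $k$ and abbreviate $a=a_k$, $a'=a_{k+1}$, $g=g_k$, $g'=g_{k+1}$, $b=b_k$. Replacing the sequence by its negative and $\vartheta$ by $\vartheta(-\,\cdot)$ changes no term of (\ref{eq:scalar}). We may thus assume that $z_k<z_{k+1}<z_{k+2}$ if $k$ is a pass, and that $z_{k+1}\ge\max\{z_k,z_{k+2}\}$ if $k$ is a turn. In both cases $u_k=a$, and
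\begin{equation}
\label{eq:square}
2\sqrt2\,u_kb_k-2b_k^2=a^2-2\big(b-a/\sqrt2\big)^2.
\end{equation}

\emph{Step 2: $k$ is a pass.}
Here $h:=a-b=g'+c(g-a)\ge g'$. By (\ref{eq:square}), the left side of (\ref{eq:scalar}) equals
\[
\Sigma:=W_{k+1}+a^2-2(h-\tau a)^2.
\]
From (\ref{eq:Wbounds}) we have $W_{k+1}\le\sqrt2\,h^2$, so
\[
\Sigma\le\sqrt2\,h^2+a^2-2(h-\tau a)^2=\sqrt2\,a^2-(2-\sqrt2)(h-a)^2\le\sqrt2\,a^2.
\]
This proves (\ref{eq:scalar}) unless $k-1$ is a deep turn and $W_k=a_{k-1}a<\sqrt2\,a^2$. In that case $W_k=a^2+da$, where $d=d_{k-1}\in[0,(\sqrt2-1)a)$. Moreover $z_{k-1}\ge z_k$, whence
\[
y_{k-1}-y_{k+1}=d,\qquad s_{k-1}-s_{k+1}=\sigma_{k-1}\ge2\tau a.
\]
We now use the other bound in (\ref{eq:Wbounds}), which gives $W_{k+1}\le2a'h$. If $z_{k+2}\le z_{k-1}$, then $a'\le d$, and maximizing over $h$ yields
\[
\Sigma\le a^2+2dh-2(h-\tau a)^2\le a^2+2\tau da+\tfrac12d^2\le a^2+da.
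\]
If $z_{k+2}>z_{k-1}$, then $g'-a'=s_{k+2}-s_{k+1}\ge2\tau a$. Thus $a'\le h-2\tau a$, and
\[
\Sigma\le a^2+2h(h-2\tau a)-2(h-\tau a)^2\le a^2.
\]
Either way, $\Sigma\le W_k$.

\emph{Step 3: $k$ is a turn.}
Write $d=d_k=y_{k+2}-y_k$ and $\sigma=\sigma_k=s_{k+2}-s_k$. These two numbers are both nonnegative or both nonpositive. Since $c\le1$,
\[
b=a+g'-c(g-a)\ge a+g'-(g-a)=a+a'-\sigma.
\]
In view of (\ref{eq:square}), it is enough to show that
\begin{equation}
\label{eq:goal}
W_{k+1}\le P_k+\Pi,\qquad\text{where }\Pi:=2\big((\tau a+a'-\sigma)_+\big)^2.
\end{equation}
We first claim that there are $\mu,\nu,Q\ge0$ with
\begin{equation}
\label{eq:split}
\mu+\nu=a',\qquad P_k\ge Q+a\nu+2\sigma\mu,\qquad P_{k+1}\le Q+a'\mu.
\end{equation}
Let $\eta$ attain the minimum in (\ref{eq:P}), let $\eta'=\max\{\eta,y_{k+2}\}\in[y_{k+2},y_{k+1}]$, and take
\[
\mu=\eta'-y_{k+2},\qquad\nu=y_{k+1}-\eta',\qquad Q=2D_{k+1}(\eta')+2D_{k+2}(\eta').
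\]
Testing the definition of $P_{k+1}$ with $\eta'$ gives the last inequality of (\ref{eq:split}). If $\eta'=\eta$, the middle one follows from the identity
\[
D_k(\eta)=D_{k+2}(\eta)+D_k(y_{k+2})+\sigma\mu.
\]
If $\eta'=y_{k+2}>\eta$, then $\mu=0$ and $\nu\le y_{k+1}-\eta$. Also $Q=2D_{k+1}(\eta')\le2D_{k+1}(\eta)$, because $D_{k+1}$ is nonincreasing to the left of $y_{k+1}$. The middle inequality follows again.

Suppose that $k+1$ is a turn. Then (\ref{eq:split}) gives
\[
W_{k+1}-P_k\le a'^2+a'\mu-a\nu-2\sigma\mu=2\mu(a'-\sigma)-\nu d.
\]
If $d,\sigma\ge0$, then $\mu\le a'\le a$, so the right side is at most $2a(a'-\sigma)_+$. This is at most $\Pi$, since $(\tau a+t)^2\ge4\tau at\ge at$ for $t\ge0$. If $d,\sigma\le0$, then $-d\le a'\le a'-\sigma$, so the right side is at most $2a'(a'-\sigma)\le\Pi$.

Suppose finally that $k+1$ is a pass, so that $W_{k+1}\le\sqrt2\,a'^2$. If $d,\sigma\le0$, then $\Pi\ge2a'^2$ and (\ref{eq:goal}) holds. If $d,\sigma\ge0$, then $a\ge a'$, and (\ref{eq:split}) gives $P_k\ge a'\min\{a,2\sigma\}$. Three cases remain.
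\begin{itemize}
\item If $2\sigma\le a$, then $P_k+\Pi\ge2\sigma a'+2((a'-\sigma)_+)^2\ge\frac32a'^2\ge W_{k+1}$.
\item If $2\sigma>a$ and $k$ is deep, then $P_k\ge aa'\ge W_{k+1}$.
\item If $2\sigma>a$ and $k$ is not deep, then $\sigma<2\tau a'$. Hence $\Pi\ge2(1-\tau)^2a'^2=a'^2$, and $P_k+\Pi\ge2a'^2\ge W_{k+1}$.
\end{itemize}
This proves (\ref{eq:goal}). \qed
\end{proof}

\section{$\PGA$ for $\MGVI$ with Separable $\theta$}
\label{sec:4}
Algorithm \ref{algo:1} records the method of \cite{You} with the step size for which we prove convergence.

\begin{algorithm}[ht]
\caption{$\PGA$ for $\MGVI$ under Assumption \ref{assum:1}}
\label{algo:1}
\KwIn{$x^0\in\R^n$, $0<\beta\le\frac1{\sqrt2L}$, and $\gamma\in(0,2)$.}
\For{$k=0,1,\cdots$}
{
\textbf{Predictor:} $\tilde x^k=\Prox_{\beta\theta}(x^k-\beta F(x^k))$;

\textbf{Corrector:} $x^{k+1}=x^k-\gamma(x^k-\tilde x^k)$.
}
\end{algorithm}

Throughout this section Assumption \ref{assum:1} is in force, $\{x^k\}_k$ is generated by Algorithm \ref{algo:1}, and we write
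\begin{gather*}
c=\gamma-1,\qquad e^k=x^k-\tilde x^k,\qquad w^k=\beta F(x^k),\qquad z^k=x^k-w^k,\\
u^k=\tilde x^{k+1}-\tilde x^k,\qquad\Delta x^k=x^{k+1}-x^k,\qquad\Delta w^k=w^{k+1}-w^k.
\end{gather*}
The corrector step and Lemma \ref{lem:prox} give
\begin{equation}
\label{eq:basic}
e^k-w^k\in\beta\partial\theta(\tilde x^k),\qquad u^k=-(e^{k+1}+ce^k),\qquad\gamma u^k=\Delta x^{k+1}+c\Delta x^k.
\end{equation}
Since $I-\beta F$ and $\Prox_{\beta\theta}$ are nonexpansive,
\begin{equation}
\label{eq:ubound}
\|u^k\|\le\|z^{k+1}-z^k\|\le\gamma\|e^k\|.
\end{equation}
Squaring $e^{k+1}+u^k=-ce^k$ and using $1-c^2=\gamma(2-\gamma)$, we also get
\begin{equation}
\label{eq:eu}
2\ip{e^{k+1}}{u^k}+\|e^{k+1}\|^2-\|e^k\|^2=-\gamma(2-\gamma)\|e^k\|^2-\|u^k\|^2.
\end{equation}

Two propositions lead to the convergence theorem. Separability is used only through the first.

\begin{proposition}
\label{prop:V}
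Let $\gamma\in[1,2)$. There are numbers $V_k$ with $\|u^k\|^2\le V_k\le7\|e^k\|^2$ and
\begin{equation}
\label{eq:V}
V_{k+1}\le V_k-(2-\gamma)^3\|\Delta w^k\|^2,\quad\forall k\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:scalar} to the $i$-th coordinate of $\{z^k\}_k$ with $\vartheta=\beta\theta_i$, and let $W_k$ now denote the sum of the resulting numbers over $i$. By (\ref{eq:basic}), the numbers $b_k$ are the coordinates of $b^k=\Delta w^{k+1}+c\Delta w^k$. In terms of the quadratic form
\[
q(x,w)=\frac{2\sqrt2}{\gamma}\ip xw-2\|w\|^2
\]
on $\R^n\times\R^n$, inequality (\ref{eq:scalar}) becomes
\begin{equation}
\label{eq:Wq}
W_{k+1}+q(\Delta x^{k+1}+c\Delta x^k,\ \Delta w^{k+1}+c\Delta w^k)\le W_k.
\end{equation}
Cocoercivity and $\beta L\le1/\sqrt2$ imply, for all $i,j$, that
\begin{equation}
\label{eq:qpos}
q(x^i-x^j,w^i-w^j)\ge\Big(\frac4\gamma-2\Big)\|w^i-w^j\|^2\ge(2-\gamma)\|w^i-w^j\|^2.
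\end{equation}
Every quadratic form satisfies
\[
q(A+cB)=c\,q(A+B)+(1-c)\big(q(A)-c\,q(B)\big).
\]
We use this with $A=(\Delta x^{k+1},\Delta w^{k+1})$ and $B=(\Delta x^k,\Delta w^k)$. Then $q(A+B)\ge0$ by (\ref{eq:qpos}). With $m_k=q(\Delta x^k,\Delta w^k)$, it follows from (\ref{eq:Wq}) that
\[
W_{k+1}+(2-\gamma)(m_{k+1}-cm_k)\le W_k.
\]
Hence $V_k:=W_k+(2-\gamma)m_k$ satisfies $V_{k+1}\le V_k-(2-\gamma)^2m_k$, and (\ref{eq:qpos}) gives (\ref{eq:V}). Finally, maximizing $q$ over its second argument shows that $0\le m_k\le\|\Delta x^k\|^2/\gamma^2=\|e^k\|^2$. Also $\|u^k\|^2\le W_k\le4\sqrt2\,\|e^k\|^2$ by (\ref{eq:ubound}). The bounds on $V_k$ follow. \qed
\end{proof}

The next inequality plays the role of the contraction inequality of \cite{You}. The quantity $E_k$ replaces the squared distance in the metric $I-\beta A$.

\begin{proposition}
\label{prop:E}
Let $\gamma\in[\frac32,2)$ and $x^*\in\Omega^*$. There are numbers $E_k$ such that, for all $k$,
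\begin{gather}
\tfrac12\|x^k-x^*\|^2\le E_k\le\frac{701}{(2-\gamma)^4}\|x^k-x^*\|^2,\label{eq:Ebounds}\\
E_{k+1}\le E_k-\gamma(2-\gamma)\|x^k-\tilde x^k\|^2.\label{eq:E}
\end{gather}
\end{proposition}
\begin{proof}
Put $\bar x^k=x^k-x^*$, $\bar w^k=w^k-\beta F(x^*)$, $h_k=\ip{e^k}{\bar w^k}$, and
\[
\bar\theta(x)=\beta\big(\theta(x)-\theta(x^*)+\ip{x-x^*}{F(x^*)}\big)\ge0.
\]
Then $e^k-\bar w^k\in\partial\bar\theta(\tilde x^k)$ and $\bar\theta(x^*)=0$, so
\begin{equation}
\label{eq:thetabar}
0\le\bar\theta(\tilde x^k)\le\ip{e^k-\bar w^k}{\bar x^k-e^k}.
\end{equation}
Cocoercivity gives $\ip{\bar x^k}{\bar w^k}\ge\sqrt2\,\|\bar w^k\|^2$. With (\ref{eq:thetabar}), this yields
\[
\ip{\bar x^k}{e^k}\ge\|e^k\|^2+\sqrt2\,\|\bar w^k\|^2-h_k.
\]
Since $\bar x^{k+1}=\bar x^k-\gamma e^k$ and $2\sqrt2\,\gamma\ge4$, we obtain
\begin{equation}
\label{eq:a}
\|\bar x^{k+1}\|^2-\|\bar x^k\|^2\le-\gamma(2-\gamma)\|e^k\|^2-4\|\bar w^k\|^2+2\gamma h_k.
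\end{equation}
The second relation in (\ref{eq:basic}) gives
\begin{equation}
\label{eq:b}
2h_{k+1}-2h_k=-2\gamma h_k-2\ip{u^k}{\bar w^{k+1}}-2c\ip{e^k}{\Delta w^k}.
\end{equation}
The subgradient inequality at $\tilde x^{k+1}$, together with (\ref{eq:eu}), gives
\begin{multline}
\label{eq:c}
2\bar\theta(\tilde x^{k+1})-2\bar\theta(\tilde x^k)+\|e^{k+1}\|^2-\|e^k\|^2\\
\le-\gamma(2-\gamma)\|e^k\|^2-\|u^k\|^2-2\ip{u^k}{\bar w^{k+1}}.
\end{multline}
Let $\Lambda_k=\|\bar x^k\|^2+2h_k+2\bar\theta(\tilde x^k)+\|e^k\|^2$. Adding (\ref{eq:a}), (\ref{eq:b}) and (\ref{eq:c}), and noting that $\|4u^k+2ce^k\|\le10\|e^k\|$ by (\ref{eq:ubound}), we find
\begin{align*}
\Lambda_{k+1}-\Lambda_k&\le-2\gamma(2-\gamma)\|e^k\|^2-\|u^k+2\bar w^k\|^2-\ip{4u^k+2ce^k}{\Delta w^k}\\
&\le-\gamma(2-\gamma)\|e^k\|^2+\frac{25}{2-\gamma}\|\Delta w^k\|^2.
\end{align*}
By Proposition \ref{prop:V}, $E_k:=\Lambda_k+25(2-\gamma)^{-4}V_k$ satisfies (\ref{eq:E}).

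For the lower bound in (\ref{eq:Ebounds}), observe that $\Lambda_k\ge\|\bar x^k\|^2-\|\bar w^k\|^2\ge\frac12\|\bar x^k\|^2$. For the upper bound, nonexpansiveness gives $\|e^k\|\le2\|\bar x^k\|$, and (\ref{eq:thetabar}) gives
\[
\bar\theta(\tilde x^k)\le\tfrac14\|\bar x^k-\bar w^k\|^2\le\tfrac14\|\bar x^k\|^2.
\]
Thus $\Lambda_k\le10\|\bar x^k\|^2$ and $V_k\le28\|\bar x^k\|^2$. Since $(2-\gamma)^{-4}\ge16$, the bound follows. \qed
\end{proof}

\begin{theorem}[Convergence of $\PGA$ for separable $\theta$]
\label{thm:main}
Let Assumption \ref{assum:1} hold, let $0<\beta L\le1/\sqrt2$, and let $\gamma\in(0,2)$. For every $x^0$, the sequences $\{x^k\}_k$ and $\{\tilde x^k\}_k$ converge to the same solution of $\MGVI$, and
\begin{equation}
\label{eq:rate}
\|e(x^k,\beta)\|\le\frac{C_\gamma\,\dist(x^0,\Omega^*)}{\sqrt{k+1}},\quad\forall k\ge0,
\end{equation}
where $C_\gamma$ depends on $\gamma$ only.
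\end{theorem}
\begin{proof}
For $\gamma<\frac32$ this follows from Lemma \ref{lem:averaged}, so let $\gamma\ge\frac32$. By Proposition \ref{prop:E}, $\{x^k\}_k$ is bounded and
\begin{equation}
\label{eq:sum}
\sum_{k=0}^\infty\|e^k\|^2\le\frac{701}{\gamma(2-\gamma)^5}\,\dist(x^0,\Omega^*)^2.
\end{equation}
Hence $e^k\to0$, and some subsequence of $\{x^k\}_k$ converges to a point $x^*\in\Omega^*$. For this $x^*$, the numbers $E_k$ are nonincreasing and tend to zero along the subsequence. By (\ref{eq:Ebounds}), $x^k\to x^*$, and therefore $\tilde x^k\to x^*$.

For $j\ge i$, Proposition \ref{prop:V} gives $\|u^j\|^2\le V_j\le V_i\le7\|e^i\|^2$. By (\ref{eq:basic}),
\[
\|e^{j+1}\|\le c\|e^j\|+\sqrt7\,\|e^i\|.
\]
Induction on $j$ yields $\|e^k\|\le\sqrt7\,\|e^i\|/(2-\gamma)$ for all $k\ge i$. We square this, sum over $i=0,\dots,k$, and use (\ref{eq:sum}) to obtain (\ref{eq:rate}). \qed
\end{proof}

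\begin{corollary}
\label{cor:gap}
In the setting of Theorem \ref{thm:main}, let $\gamma\in[1,2)$ and $F=\nabla f$ with $f$ convex, and put $\Phi=f+\theta$. Then, with $C'_\gamma$ depending on $\gamma$ only,
\[
\Phi(\tilde x^k)-\min\Phi\le\frac{C'_\gamma\,\dist(x^0,\Omega^*)^2}{\beta(k+1)},\quad\forall k\ge0.
\]
\end{corollary}
\begin{proof}
Let $x^*$ be the solution nearest to $x^0$, and put
\begin{align*}
U_k&=\beta\big(f(x^k)+\theta(\tilde x^k)-\Phi(x^*)\big)-\ip{w^k}{e^k},\\
R_k&=2U_k+\|e^k\|^2+(2-\gamma)^{-4}V_k.
\end{align*}
The descent lemma and $\beta L\le1$ give $2\beta(\Phi(\tilde x^k)-\Phi(x^*))\le R_k$. The subgradient inequalities of $f$ at $x^{k+1}$ and of $\theta$ at $\tilde x^{k+1}$ give
\[
U_{k+1}-U_k\le\ip{e^{k+1}}{u^k}-\ip{\Delta w^k}{e^k}.
\]
By (\ref{eq:eu}) and (\ref{eq:V}),
\[
R_{k+1}-R_k\le-\gamma(2-\gamma)\|e^k\|^2+2\|e^k\|\|\Delta w^k\|-\frac{\|\Delta w^k\|^2}{2-\gamma}\le0.
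\]
The subgradient inequalities at $x^k$ and $\tilde x^k$, tested at $x^*$, give
\[
2U_k\le2\ip{e^k}{\tilde x^k-x^*}\le\tfrac1\gamma\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\big).
\]
Therefore
\[
(k+1)R_k\le\sum_{i=0}^kR_i\le\|x^0-x^*\|^2+\big(1+7(2-\gamma)^{-4}\big)\sum_{i=0}^\infty\|e^i\|^2.
\]
The last sum is bounded by (\ref{eq:sum}) if $\gamma\ge\frac32$, and by Lemma \ref{lem:averaged} otherwise. \qed
\end{proof}

\section{Counterexamples}
\label{sec:5}
All three examples are built in the same way. We first prescribe periodic motions of a single block, and only afterwards construct an operator that produces them.

Let $\vartheta$ be $\delta_{[0,\infty)}$ on $\R$, or the Euclidean norm on $\R$ or $\R^2$. For $\gamma\in(0,2]$, a \emph{$\gamma$-orbit} of $\vartheta$ with period $N$ is an $N$-periodic sequence $\{(x_k,z_k)\}_{k\in\mathbb Z}$ such that
\[
x_{k+1}=(1-\gamma)x_k+\gamma\Prox_\vartheta(z_k).
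\]
If $N$ is odd, then every $N$-periodic $\{z_k\}_k$ determines exactly one such orbit, namely
\begin{equation}
\label{eq:odd}
x_k=\frac{\gamma}{1-(1-\gamma)^N}\sum_{i=1}^N(1-\gamma)^{i-1}\Prox_\vartheta(z_{k-i}).
\end{equation}
This formula is continuous in $z$ and in $\gamma\in(0,2]$. Given $\ell\in(0,1]$, we put $w_k=x_k-z_k$ and $p_k=x_k-w_k/\ell$, and we call
\[
H(m)=\sum_{k=0}^{N-1}\ip{w_k}{p_k-p_{k+m}}
\]
the \emph{profile} of the orbit. Adding a constant to $w$ or to $p$ does not change it. The profile of a finite family of orbits with a common period is the sum of their profiles.

\begin{proposition}
\label{prop:cycle}
Let $\gamma\in(0,2)$ and $0<\ell\le\min\{1,\beta L\}$. Let $H$ be the profile of a family of $r$ $\gamma$-orbits of $\vartheta$ with common period $N\ge2$, and let $\theta$ be the sum of $\vartheta$ over $rN$ blocks.
\begin{enumerate}
\item[(a)] If $H(m)+H(-m)>0$ for $0<m<N$, then there is a strongly monotone $\frac1L$-cocoercive $F$ such that $\Omega^*\ne\emptyset$ and (\ref{eq:iter}) has a nonconstant periodic sequence.
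\item[(b)] If $\vartheta$ is a norm and $H(m)>0$ for $0<m<N$, then there is a convex $f$ with $L$-Lipschitz gradient such that, for $F=\nabla f$, $\Omega^*\ne\emptyset$ and (\ref{eq:iter}) has a nonconstant periodic sequence.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X^k$ be the vector whose blocks are $\beta x_{k+i}$, for $0\le i<N$ and all orbits of the family. Define $W^k$ and $P^k$ in the same way from $w$ and $p$. Since $\theta$ is positively homogeneous, $\Prox_{\beta\theta}(\beta z)=\beta\Prox_\theta(z)$. Thus $\{X^k\}_k$ solves (\ref{eq:iter}) for any $F$ with $\beta F(X^k)=W^k$. Moreover,
\[
X^k=P^k+W^k/\ell,\qquad\ip{W^k}{P^k-P^{k+m}}=\beta^2H(m).
\]
For $R^k=W^k/\ell-P^k$ this gives
\[
\|X^{k+m}-X^k\|^2-\|R^{k+m}-R^k\|^2=\frac{4\beta^2}\ell\big(H(m)+H(-m)\big).
\]
In both cases, therefore, the points $X^0,\dots,X^{N-1}$ are distinct.

(a) The mapping $X^k\mapsto R^k$ is $\rho$-Lipschitz for some $\rho<1$. Extend it to a mapping $R$ by Lemma \ref{lem:kirszbraun}, and set $F=\frac\ell{2\beta}(I+R)$. Then $\beta F(X^k)=W^k$ and $F$ is strongly monotone. As $\frac12(I+R)$ is firmly nonexpansive, $F$ is cocoercive with constant $\beta/\ell\ge1/L$. The mapping $I-\beta F$ is a strict contraction, so $\Omega^*\ne\emptyset$.

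(b) Let $\mathcal K$ be the convex hull of the points $P^k$. Since $\ip{X^k-P^k}{P^j-P^k}\le0$ for all $j$, the point $P^k$ is the projection of $X^k$ onto $\mathcal K$. The function $f=\frac\ell{2\beta}\dist(\cdot,\mathcal K)^2$ is convex, its gradient is $L$-Lipschitz, and $\beta\nabla f(X^k)=W^k$. Since $f+\theta$ is coercive, $\Omega^*\ne\emptyset$. \qed
\end{proof}

\begin{remark}
\label{rem:l1}
If $(x_k,z_k)$ is a $\gamma$-orbit of $\delta_{[0,\infty)}$ with profile $H$, and $\varepsilon>0$ satisfies $\varepsilon z_k\ge-2$ for all $k$, then $(\varepsilon x_k,1+\varepsilon z_k)$ is a $\gamma$-orbit of $|\cdot|$ with profile $\varepsilon^2H$. To treat the $l_1$-norm it thus suffices to work with $\Prox_\vartheta(z)=z_+$.
\end{remark}

\subsection{First Example}
This example shows that the constant in Theorem \ref{thm:main} is exact.

\begin{theorem}[Optimality of $1/\sqrt2$]
\label{thm:sharp}
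Let $\beta L>1/\sqrt2$. There are $n$ and $\gamma_0<2$ with the following property. For every $\gamma\in(\gamma_0,2)$, and for each of the choices $\theta=\|\cdot\|_1$ and $\theta=\delta_{\R^n_+}$, there is a strongly monotone $\frac1L$-cocoercive $F:\R^n\to\R^n$ such that $\Omega^*\ne\emptyset$ and (\ref{eq:iter}) has a nonconstant periodic sequence.
\end{theorem}
\begin{proof}
Let $\ell=\min\{1,\beta L\}$. Choose an integer $J\ge2$ with $2\ell^2>1+1/J$, and put $N=2J-1$. Define two $N$-periodic sequences by their values for $0\le j<N$:
\[
\xi_j=\begin{cases}-1,&1\le j<J,\\ \phantom{-}1,&\text{otherwise},\end{cases}
\qquad v_j=-(1-j/J)_+.
\]
Since $N$ is odd, $j\mapsto2j$ is a bijection modulo $N$. We may thus define $N$-periodic sequences by
\[
x_{2j}=\xi_j,\qquad z_{2j}=(1-\ell/2)(\xi_j-1)-v_j.
\]
Then $x_k=(-1)^{k-1}$ for $1\le k\le N$, $z_0=1$, and $z_k\le0$ for $0<k<N$. Hence $x_{k+1}=-x_k+2(z_k)_+$, and $(x_k,z_k)$ is a $2$-orbit of $\delta_{[0,\infty)}$.

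Up to additive constants, $w_{2j}=\ell\xi_j/2+v_j$ and $p_{2j}=\xi_j/2-v_j/\ell$. Every $m\not\equiv0$ is congruent to $\pm2i$ for some $1\le i<J$, and then
\[
H(m)+H(-m)=\frac\ell4\sum_{j=0}^{N-1}(\xi_{j+i}-\xi_j)^2-\frac1\ell\sum_{j=0}^{N-1}(v_{j+i}-v_j)^2.
\]
The sequence $\xi$ has two jumps of size $2$ per period, and no $i$ consecutive increments contain both. So the first sum equals $8i$.

In each period, the nonzero increments of $v$ are one increment $-1$, followed immediately by $J$ increments $1/J$. Write $v_{j+i}-v_j=A_j-B_j$, where $A_j\in[0,i/J]$ collects the positive increments and $B_j\in\{0,1\}$ the negative one. Then
\[
\sum_jA_j=\sum_jB_j=i,\qquad\sum_jA_jB_j\ge\frac{0+1+\dots+(i-1)}J.
\]
The second sum is therefore at most $i^2/J+i-i(i-1)/J=i(1+1/J)$. We conclude that
\[
H(m)+H(-m)\ge\frac i\ell\Big(2\ell^2-1-\frac1J\Big)>0.
\]
For $\gamma<2$, keep $z$ and define $x$ by (\ref{eq:odd}). These finitely many strict inequalities persist for $\gamma$ close to $2$. Proposition \ref{prop:cycle}(a) and Remark \ref{rem:l1} complete the proof, with $n=N$. \qed
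\end{proof}

\subsection{Second Example}
For the lasso, all $\beta L\le1$ and $\gamma\in(0,2)$ are admissible \cite{CKCH}. This fails once the quadratic loss is replaced by a general smooth convex one.

\begin{theorem}[Cycles in $l_1$-regularized minimization]
\label{thm:grad}
There are $\ell_0<1$ and $\gamma_0<2$ such that, whenever $\beta L\ge\ell_0$ and $\gamma\in(\gamma_0,2)$, iteration (\ref{eq:iter}) has a nonconstant periodic sequence on a solvable problem $\min_{x\in\R^{18}}f(x)+\|x\|_1$ with $f$ convex and $F=\nabla f$ $L$-Lipschitz.
\end{theorem}
\begin{proof}
The table lists three $2$-orbits of $\delta_{[0,\infty)}$ with period $6$, together with their profiles for $\ell=1$.
\begin{center}\small
\begin{tabular}{ccc}
\hline\noalign{\smallskip}
$x_0,\dots,x_5$&$z_0,\dots,z_5$&$H(1),\dots,H(5)$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$6,6,-6,6,6,-6$&$6,0,-3,6,0,-3$&$90,-54,0,90,-54$\\
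$16,12,4,0,4,12$&$14,8,2,2,8,14$&$72,72,0,-72,-72$\\
$15,-15,15,-15,15,-15$&$0,0,0,-3,0,-3$&$162,-9,162,-9,162$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
The total profile $(324,9,162,9,36)$ is positive. Each row is a limit of $\gamma$-orbits as $\gamma\uparrow2$. For the first row, keep $z$ and use (\ref{eq:odd}) with period $3$. For the second, keep $x$ and put $z_k=(x_{k+1}+(\gamma-1)x_k)/\gamma\ge0$. For the third, put $x_k=15(1-\gamma)^{k-2}$ for $2\le k\le7$, and change $z_1$ to $15(1-(1-\gamma)^6)/\gamma$. By continuity, the total profile remains positive for $(\ell,\gamma)$ near $(1,2)$. It remains to apply Remark \ref{rem:l1} and Proposition \ref{prop:cycle}(b) with some $\ell=\ell_0<1$. \qed
\end{proof}

\subsection{Third Example}
We now turn to blocks of size two. Let
\[
\|x\|_{2,1}=\sum_{i=1}^{n/2}\sqrt{x_{2i-1}^2+x_{2i}^2}
\]
be the group lasso penalty with groups of size two, which is also the $l_1$-norm of a complex vector.

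\begin{theorem}[No safe step size for blocks of size two]
\label{thm:group}
For all $\beta,L>0$ there are an even $n$ and $\gamma_0<2$ such that, for every $\gamma\in(\gamma_0,2)$, iteration (\ref{eq:iter}) has a nonconstant periodic sequence on a solvable problem $\min_{x\in\R^n}f(x)+\|x\|_{2,1}$ with $f$ convex and $F=\nabla f$ $L$-Lipschitz.
\end{theorem}

In the orbits below, the first coordinate alternates in sign with a slowly varying amplitude. A fall of the amplitude contributes positively to the profile, while a rise has a cost. We let all falls occur on one time scale and spread the rises over $J$ dyadic scales. The gains then add up, and the costs do not.

\begin{proof}
Let $\ell=\min\{1,\beta L\}$ and let $\vartheta$ be the Euclidean norm on $\R^2$.

\emph{Step 1: functions on the circle.}
Fix smooth functions $\chi,\psi:\R\to[0,1]$ as follows. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. The function $\psi$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define $A>0$ by $A^2\int_\R\psi'^2=6$. For $T\in(0,\frac1{64}]$ and an integer $J\ge1$, put $T_j=2^{j-J}T$ for $0\le j\le J$. For $1\le j\le J$, define smooth $1$-periodic functions by
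\begin{gather*}
Z_j(t)=\begin{cases}1+\chi(t/T_j),&|t|\le\frac14,\\ 2-\chi((t-\frac12)/T_0),&|t-\frac12|\le\frac14,\end{cases}\\
v_j(t)=3\psi(t/T_j),\qquad\xi_j(t)=A\sqrt{T_j}\,\psi(t/T_j)\qquad(|t|\le\tfrac12),\\
\omega_j=\ell Z_j/2+v_j,\qquad\varphi_j=Z_j-\omega_j/\ell=Z_j/2-v_j/\ell,\qquad S_j=Z_j-\omega_j.
\end{gather*}
With integrals in $r$ taken over one period, let
\[
h_j^\pm(t)=\int\omega_j(r)\big(\varphi_j(r)\mp\varphi_j(r+t)\big)\,dr+\frac12\int\xi_j'(r)\xi_j(r+t)\,dr.
\]
We claim that $T$ and $J$ can be chosen so that
\begin{equation}
\label{eq:hpos}
\sum_{j=1}^Jh_j^+(t)\ge t^2,\qquad\sum_{j=1}^Jh_j^-(t)\ge\frac\ell4\qquad\text{for }|t|\le\tfrac12.
\end{equation}
In this step, $C$ denotes constants that depend only on $\ell$, $\chi$ and $\psi$.

The first integrand of $h_j^-$ is bounded by $C$, and it is at least $\ell/2$ outside a set of measure $12T_j$. The second integral is at most $CT_j$ in absolute value. So $h_j^-\ge\ell/2-CT$. We fix $T$ with $CT\le\ell/4$, which gives the second part of (\ref{eq:hpos}) for every $J$.

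Expanding $\omega_j$ and $\varphi_j$, we get
\[
h_j^+(t)=\frac\ell8\int\big(Z_j(r+t)-Z_j(r)\big)^2dr+\mathcal E_j(t),
\]
where
\begin{multline*}
\mathcal E_j(t)=-\frac1{2\ell}\int\big(v_j(r+t)-v_j(r)\big)^2dr\\
-\frac12\int v_j(r)\big(Z_j(r+t)-Z_j(r-t)\big)dr+\frac12\int\xi_j'(r)\xi_j(r+t)\,dr.
\end{multline*}
We have $\mathcal E_j(0)=0$ and $\mathcal E_j'(0)=-\int v_jZ_j'+\frac12\int\xi_j'^2=-3+3=0$. Since $v_j$ and $\xi_j$ are supported in $[-3T_j,3T_j]$ modulo $1$, we also have $|\mathcal E_j(t)|\le CT_j$ for all $t$, and $|\mathcal E_j''(t)|\le C/T_j$ for $|t|\le T_j$. Hence $|\mathcal E_j(t)|\le C\min\{t^2/T_j,T_j\}$. Summing geometric series gives
\[
\sum_{j=1}^J|\mathcal E_j(t)|\le4C\,M(t),\qquad M(t):=\min\{t^2/T_0,|t|\}.
\]
On the other hand,
\begin{equation}
\label{eq:gain}
\int\big(Z_j(r+t)-Z_j(r)\big)^2dr\ge\tfrac13M(t)\qquad\text{for }|t|\le\tfrac12.
\end{equation}
Indeed, for $|t|\le\frac18$, there is an interval of length $|t|+2T_0$ near $\frac12$ on which $Z_j(r+t)-Z_j(r)$ has integral $-t$. The Cauchy--Schwarz inequality then gives the lower bound $t^2/(|t|+2T_0)$. For $\frac18\le|t|\le\frac12$, note that $Z_j$ agrees with a square wave of height $1$ and half-period $\frac12$ outside a set of measure $4T$. This gives the lower bound $2|t|-8T\ge|t|$.

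By (\ref{eq:gain}), $\sum_jh_j^+(t)\ge(J\ell/24-4C)M(t)$. Since $M(t)\ge t^2$, (\ref{eq:hpos}) holds for large $J$. From now on $T$ and $J$ are fixed.

\emph{Step 2: orbits for $\gamma=2$.}
Let $\varepsilon>0$ satisfy $\varepsilon|S_j|\le\frac12$ for all $j$, and put $\kappa_j=(1-\varepsilon^2S_j^2)^{1/2}$. For an odd integer $N>1/T_0$, let
\[
\alpha_j(t)=\frac{Z_j(t)-Z_j(t+1/N)}{2S_j(t)},
\]
with the value $0$ where the numerator vanishes. Modulo $1$, the support of the numerator has two parts. One lies in $(-2T_j,2T_j)$, where the numerator is nonpositive and $S_j\le-1$. The other lies near $\frac12$, where the numerator is nonnegative and $S_j\ge\frac12$. So $\alpha_j$ is smooth and nonnegative, and it tends to $0$ with all its derivatives as $N\to\infty$.

Let $Y_j$ be the smooth $1$-periodic solution of
\[
Y_j(t)+Y_j(t+1/N)=2\alpha_j(t)\kappa_j(t).
\]
Its Fourier coefficient of index $\nu$ is that of $\alpha_j\kappa_j$ times a factor of modulus $1/|\cos(\pi\nu/N)|$. This modulus is at most $2$ if $|\nu|\le N/3$. Otherwise it is at most $N\le3|\nu|$, because $N$ is odd. Thus $Y_j$ exists, and it also tends to $0$ with all its derivatives.

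For each $j$ we define two $2$-orbits with period $2N$, all functions being evaluated at $t=k/N$. The \emph{main} orbit is
\[
x_k=\big((-1)^k\varepsilon Z_j,\ Y_j\big),\qquad z_k=(1+\alpha_j)s_k,\qquad s_k=\big((-1)^k\varepsilon S_j,\ \kappa_j\big).
\]
Since $\|s_k\|=1$ and $\alpha_j\ge0$, we have $\Prox_\vartheta(z_k)=\alpha_js_k=\frac12(x_k+x_{k+1})$, as required. The \emph{auxiliary} orbit depends on a parameter $\varrho>0$, the same for all $j$:
\[
x_k=\big(0,\ \varrho\varepsilon\sqrt N\,\xi_j\big),\qquad z_k=\tfrac12(x_k+x_{k+1})+(0,1).
\]
It is a $2$-orbit because $\xi_j\ge0$.

In all these orbits, each coordinate of $w_k$ and of $p_k$ is a smooth $1$-periodic function of $k/N$, multiplied by $(-1)^k$ in the case of the first coordinate. Hence the total profile has the form
\[
H(m)=2N\,G_N^+(m/N)\ \ (m\text{ even}),\qquad H(m)=2N\,G_N^-(m/N)\ \ (m\text{ odd}),
\]
where the smooth $1$-periodic functions $G_N^\pm(t)$ are the Riemann sums obtained by replacing the shift $m/N$ with a real shift $t$. In particular, $G_N^+(0)=0$.

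As $N\to\infty$, the following limits hold with all derivatives. For the main orbits, the functions representing $(w,p)$ tend to $(\varepsilon\omega_j,\varepsilon\varphi_j)$ in the first coordinate, and to $(-\kappa_j,\kappa_j/\ell)$ in the second. For the auxiliary orbits, after additive constants are dropped, $(\sqrt N\,w,\ p/\sqrt N)$ tends to $\varrho\varepsilon(-\xi_j'/2,\ \xi_j)$ in the second coordinate. Consequently, if $N\to\infty$ and $\varrho\to1$, then $G_N^\pm$ converges in $C^2$ to
\[
G^\pm(t)=\varepsilon^2\sum_{j=1}^Jh_j^\pm(t)-\frac1{2\ell}\sum_{j=1}^J\int\big(\kappa_j(r+t)-\kappa_j(r)\big)^2dr.
\]
The last term is $O(\varepsilon^4t^2)$. By (\ref{eq:hpos}), we can fix $\varepsilon$ so small that $G^+(t)\ge\varepsilon^2t^2/2$ and $G^-(t)>0$ for $|t|\le\frac12$. As $G^+(0)=0$, this forces $(G^+)'(0)=0$ and $(G^+)''(0)>0$.

The contribution of the auxiliary orbits to $(G_N^+)'(0)$ is $\varrho^2$ times a number that tends to $3J\varepsilon^2$. The contribution of the main orbits therefore tends to $-3J\varepsilon^2$. So for large $N$ we can choose $\varrho=\varrho_N\to1$ such that $(G_N^+)'(0)=0$ exactly. By the $C^2$ convergence, for all large odd $N$ we have $G_N^->0$ everywhere and $G_N^+>0$ outside the integers. If $m$ is even and $0<m<2N$, then $m/N$ is not an integer. Hence $H(m)>0$ for $0<m<2N$. Fix such an $N$.

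\emph{Step 3: orbits for $\gamma<2$.}
In an auxiliary orbit, keep $x$ and put $z_k=(x_{k+1}+(\gamma-1)x_k)/\gamma+(0,1)$.

In a main orbit, keep $s_k$ and put $z_k=(1+\hat\alpha_k)s_k$. Here $\hat\alpha_k=(1+\delta)\alpha_j(k/N)$ if $S_j(k/N)<0$, and $\hat\alpha_k=\alpha_j(k/N)$ otherwise, with $\delta>-1$ to be determined. Let the first coordinate of $x_k$ be $(-1)^k\varepsilon\zeta_k$, where
\[
\zeta_0=Z_j(0),\qquad\zeta_{k+1}=(\gamma-1)\zeta_k-\gamma\hat\alpha_kS_j(k/N).
\]
The periodicity condition $\zeta_N-\zeta_0=0$ is an affine equation in $\delta$ whose coefficients are continuous in $\gamma$. At $\gamma=2$ it reads $\delta=0$, because the total rise of $Z_j$ is $1$. For $\gamma$ near $2$ it therefore has a solution $\delta$, which tends to $0$. The second coordinate of $\Prox_\vartheta(z_k)$ is $N$-periodic, and we define the second coordinate of $x_k$ by the corresponding coordinate of (\ref{eq:odd}).

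In this way we obtain $\gamma$-orbits with period $2N$ that converge to the orbits of Step 2 as $\gamma\uparrow2$. For $\gamma$ close to $2$, their total profile is positive for $0<m<2N$. Proposition \ref{prop:cycle}(b) finishes the proof. \qed
\end{proof}

\section{A Discussion about the Step Size}
\label{sec:6}
For a class of solvable problems of arbitrary dimension, let $\ell^*$ be the supremum of the values $\beta L$ for which (\ref{eq:iter}) converges on every problem of the class, from every initial point, and for every $\gamma\in(0,2)$. We put $\ell^*=0$ if there is no such value. Table \ref{tab:1} summarizes the results. In its first row, the upper bound comes from $\theta=0$ and $F=LI$.

\begin{table}[ht]
\caption{The largest step size compatible with the full range $\gamma\in(0,2)$.}
\label{tab:1}
\begin{center}
\begin{tabular}{llcl}
\hline\noalign{\smallskip}
$F$&$\theta$&$\ell^*$&Source\\
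\noalign{\smallskip}\hline\noalign{\smallskip}
symmetric affine&any&$1$&\cite{CKCH,You}\\
cocoercive&separable, or just $\|\cdot\|_1$&$1/\sqrt2$&Theorems \ref{thm:main}, \ref{thm:sharp}\\
gradient&separable, or just $\|\cdot\|_1$&in $[1/\sqrt2,1)$&Theorems \ref{thm:main}, \ref{thm:grad}\\
gradient or cocoercive&$\|\cdot\|_{2,1}$&$0$&Theorem \ref{thm:group}\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

As an illustration, take $l_1$-regularized logistic regression with $\gamma=1.99$. Condition (\ref{eq:classical}) requires $\beta L<0.02$, while Theorem \ref{thm:main} allows $\beta L=1/\sqrt2$, a step more than $35$ times longer. By an orthogonal change of variables, the theorem also covers penalties that are separable in some other orthonormal basis, such as an orthonormal wavelet basis.

The scope of these results should be kept in mind. They describe stability, and we do not claim that $\gamma$ near $2$ improves the worst-case speed; our constants $C_\gamma$ and $C'_\gamma$ grow without bound as $\gamma\to2$. The constant $1/\sqrt2$ is optimal for the full range of $\gamma$, and we do not determine the largest step for an individual $\gamma<2$. The dimensions in Theorems \ref{thm:sharp} and \ref{thm:group} depend on $\beta L$.

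\section{Conclusion}
\label{sec:7}
For solvable problems with cocoercive $F$ and separable $\theta$, convergence of $\PGA$ is guaranteed for all constant $\gamma\in(0,2)$ if and only if $\beta L\le1/\sqrt2$. Full over-relaxation thus does not require a quadratic model. For nonlinear $F$, however, it does require more than convexity of $\theta$, since it fails at every step size for a sum of norms of two-dimensional blocks. We leave open the exact threshold for gradients with separable $\theta$, which lies in $[1/\sqrt2,1)$, and the case of relaxation factors that vary with $k$.

\end{document}
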